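\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof:} }{\hfill$\blacksquare$\medskip}
\newcommand{\result}[2]{\medskip\noindent{\bf Result #1}: #2\medskip}

\begin{document}

\begin{center}
{\large\bf Searching Finite Grid Mazes with Teams of Simple Agents:\\
Four Are Necessary and Sufficient}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract}:
The simplest agent teams consist of identical agents that have no memory,
send no messages, and leave no marks. Wareham showed that such teams are hard
to verify, and asked for further study of when the sensed presence of other
agents can replace modification of the environment. We settle this question
for the search of an unknown finite 2D grid maze by deterministic,
synchronous agents with a common compass. There is one memoryless controller,
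with a large but constant sensing radius, four copies of which find the goal
in every $n$-square maze in $O(n^3)$ timesteps without collisions. They may
start on any connected set of squares that does not lie in one row. No three
memoryless, non-marking agents can search every maze, whatever their
controllers, fixed sensing radii, and initial arrangement. Combined with
classical results, this determines the least team size for each of the basic
architectures: one if agents may mark the environment, two if they have only
finite memory, and four if they have neither. Heterogeneity changes none of
these numbers.
\end{quote}

\section{Introduction}

The designer of an agent team must decide how much to build into each agent
and how much to leave to the team. Wareham \cite{War22} organizes this
decision around three choices:

\begin{enumerate}
\item whether all agents run the same controller;
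\item whether agents have internal states or are simple reflex agents; and
\item how agents communicate, and in particular whether they mark their
      surroundings (environment-based stigmergy) or only sense one another
      (agent-based stigmergy).
\end{enumerate}

\noindent
He proves that verification and controller design are intractable even when
the weakest option is taken each time. He also observes that in some of his
reductions large groups of agents do the work of environmental
modifications, and proposes this for further investigation.

Those reductions use teams that grow with the input, in environments built
for them. They leave open what a designer most needs to know. Can a
\emph{fixed} team of the weakest agents operate in environments that it did
not choose, and how many agents does it take to make up for the missing
memory and marks?

Maze search is the classical test for such questions. No finite automaton
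searches all finite grid mazes \cite{Bud78}, even with one pebble
\cite{Hof81}, but two pebbles or two cooperating automata suffice
\cite{BK78}; see \cite{DHK18} for the later history. These algorithms depend
on internal states, and on agents or pebbles that can share a square.
Memoryless robots have been shown to explore obstacle-free rectangles
\cite{DL+11} and infinite lattices \cite{BDL20,BO26}, and to simulate a robot
with memory in open continuous space \cite{DF+17}. All of this work uses free
space in which to arrange formations. Recent collision-free maze algorithms
for teams use identifiers, memory, and messages \cite{RA+26}. To our
knowledge, no constant number of memoryless, non-marking robots was known to
suffice for all mazes.

In this paper, we prove that four suffice and that three do not. We borrow
the search strategy of Blum and Kozen \cite{BK78}, the storage of data in
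robot positions \cite{DF+17}, the use of a moving group and stationary
beacons \cite{BDL20}, and the handing over of roles between robots that
cannot pass each other \cite{RA+26}. Our contribution is a way of doing all
of this in arbitrary mazes with no robot to spare, together with the matching
lower bound.

\section{Methods}

We use the model of \cite{War22}, specialized to search.

\begin{itemize}
\item {\bf Environments}: A {\bf maze} is a finite connected set of $n$
squares of the 2D grid, one of which has a special goal type. All other
squares of the grid are walls. We write $G$ for the graph in which squares of
the maze are adjacent if they share a side. Mazes may have any number of
holes, open rooms, and corridors of width one.

\item {\bf Robots}: A robot is a deterministic finite-state controller with
state set $Q$. It senses the square-types and robots within Manhattan
distance $r$, in coordinates relative to itself and to a common compass. It
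cannot sense the state or identity of another robot. In each timestep it
stays or moves to an adjacent square. A {\bf marking} robot may also change
square-types within distance one. A {\bf simple} robot is non-marking and has
$|Q|=1$, so its move is a function of its current view.

\item {\bf Robot teams}: Robots move synchronously. A run fails if a robot
enters a wall, or if two robots end a timestep on the same square or exchange
squares. A robot may enter a square that another is leaving. A team is
{\bf homogeneous} if all of its robots have the same controller.

\item {\bf Tasks}: A {\bf start area} for $k$ robots is a connected set of
$k$ squares of the maze which, if $k\ge2$, does not lie in a single
row.\footnote{The proviso lets our controller recognize that a run is just
beginning. The lower bound holds for every initial arrangement.} A team
{\bf searches every maze} if, in every maze and from every start area, some
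robot reaches the goal without the run having failed.
\end{itemize}

\noindent
The controllers, and hence $r$ and $|Q|$, are fixed before the maze is
chosen.

\section{Results}

We state and discuss the results here and prove them in the appendix. The
main result is that agent-based stigmergy alone is enough.

\result{A}{There is a simple robot such that a team of four copies of it
searches every maze. The team reaches the goal within $O(n^3)$ timesteps.}

\noindent
Two of the robots act as pebbles. The other two travel between them and carry
a message in their distance from each other. Such a pair only transports its
message; computation takes place when it joins a pebble to form a group of
three. When the pebbles are close together, all four robots form one group.

Three difficulties have to be overcome. First, a formation must survive
corridors of width one and arbitrary junctions. We let the robots ignore
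enough edges of $G$ that the maze looks locally like a tree, and we keep
every formation on a path. Second, no formation may ever have two meanings,
although the robots are anonymous and a straight corridor looks the same
everywhere. We achieve this with explicit disjoint routes in the space of
inter-robot distances. Third, the two pebbles look alike, and a walk along a
wall may pass either of them several times. We use planarity to tell them
apart.

The result does not depend on the goal being visible from a distance, except
in mazes of bounded size.

\result{B}{The robot in Result A can be chosen so that, for some constant
$n_0$, in every maze with more than $n_0$ squares and no goal, and from every
start area, each square is occupied infinitely often.}

\noindent
The number four is optimal, even for heterogeneous teams.

\result{C}{For every team of at most three simple robots, with any
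controllers and sensing radii, and every prescribed initial arrangement,
there is a maze in which the team, started in that arrangement, never senses
the goal.}

\noindent
We can now compare the architectures.

\result{D}{The least size of a team that searches every maze is as follows.

\begin{center}
\begin{tabular}{l|cc}
 & homogeneous & heterogeneity allowed\\ \hline
marking, $|Q|=1$ or any finite $|Q|$ & 1 & 1\\
non-marking, any finite $|Q|$ & 2 & 2\\
non-marking, $|Q|=1$ & 4 & 4
\end{tabular}
\end{center}}

\noindent
The first two rows adapt known results \cite{BK78,Bud78,YWB03} to the present
model. The last row is new.

\section{Discussion}

Wareham's suggestion that other agents can stand in for environmental
modifications holds for maze search in a strong form. The group need not be
large, and the environment need not be designed for it. Giving up marks costs
one extra robot, giving up memory as well costs two more, and giving up
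heterogeneity costs nothing.

This is consistent with the intractability results of \cite{War22}. There,
controllers must be assembled from a given library or within given bounds on
their size. Result A shows that if a sufficiently large constant sensing
radius and rule table are available, then one design serves for all mazes.

Our results concern an idealized model. The controller uses the compass,
exact sensing, and synchrony, and its sensing radius is far too large for
practical use. It only consults squares that are joined to the robot by short
paths in $G$, but it does look around corners and past other robots. We do
not know the least radius for which four robots suffice, or how many robots
are needed without synchrony. These seem to be the natural next questions.

\newpage
\appendix

\section{Proofs of Results}

Results A and B are proved from first principles. Results C and D use the
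following two theorems. A {\bf labyrinth} is a finite connected subgraph of
the square grid. An automaton in a labyrinth sees which compass edges leave
its current vertex.

\medskip\noindent
{\sc Hoffmann's theorem} \cite{Hof81}. For every deterministic finite
automaton with one pebble, which it may drop, detect at its current vertex,
and pick up, there are a labyrinth and a start vertex such that some vertex
is never visited.

\medskip\noindent
{\sc Blum and Kozen's theorem} \cite{BK78}. There are two deterministic
finite automata which, started on the same square of any maze, together visit
every square. They move synchronously and read each other's states only when
they share a square.

\medskip
We call data {\bf local} if they are determined, in a translation-invariant
way, by the squares and robots within a constant distance in $G$. All
unspecified choices are made by a fixed order on compass directions or by
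lexicographic order of squares, and are thus local. A local rule for moving
robots is the controller of a simple robot with some constant sensing radius.

\subsection{A locally tree-like skeleton}

Let $K$ be a large constant, to be fixed in Section A.6. Put
$n_0=(4K+3)^2$ and assume for now that $n>n_0$. The first step below is a
local version of the cycle rule for minimum spanning trees; compare
\cite{LHS03}.

\begin{lemma}\label{skeleton}
There are connected subgraphs $N\subseteq W\subseteq H$ of $G$, membership in
which is local, such that:
\begin{enumerate}
\item[(i)] $H$ spans $G$, contains every vertical edge, and has no cycle of
length at most $10K$;
\item[(ii)] $N$ has an edge, and $H$ is obtained from $N$ by attaching trees
of depth at most $2K$;
\item[(iii)] every vertex of $N$ has degree at least two in $W$, and every
path in $W$ that starts in $N$ and has fewer than $K$ edges can be extended
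in $W$;
\item[(iv)] every leaf of $N$ is the midpoint of a {\bf tail}, a path of
length $2K$ in $W$ whose inner vertices have degree two in $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Order the edges with vertical edges first, and otherwise lexicographically.
Obtain $H$ by deleting every edge that is the largest on some cycle of $G$ of
length at most $10K$. The ends of a deleted edge are joined by smaller edges,
so by induction $H$ is connected. Every cycle has a horizontal edge, so (i)
holds.

Now delete all leaves of $H$ simultaneously, $2K$ times, and call what
remains the core. If $H$ has a cycle, it survives. Otherwise $H$ is a tree
which, as $n>n_0$, has a path of length $4K+3$, and the middle edge of this
path survives. So the core is connected and has an edge, and the deleted
vertices form attached trees of depth at most $2K$.

A leaf of the core has a neighbour deleted in round $2K$, and a vertex
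deleted in round $j>1$ has a neighbour deleted in round $j-1$. Hence each
leaf of the core starts a path of length $2K$ through deleted vertices.
Choose one such path as its tail. Let $W$ be the core together with all
tails, and $N$ the core together with the first $K$ edges of each tail. The
only leaves of $W$ are the ends of tails, which are at distance $K$ from $N$.
This gives (ii)--(iv).
\end{proof}

Until further notice, distances are measured in $H$. By (i), there is at most
one path of length at most $5K$ between two given vertices. By (ii), a path
between vertices of $W$ lies in $W$.

\subsection{Searching with two tokens}

A {\bf dart} is a directed edge of $N$. Its {\bf vertex} is the vertex it
leaves, and its {\bf label} is its compass direction. Its successor is found
by taking, at its far end, the first available of the turns left, straight,
right, and back. The cycles of the successor map are the {\bf face walks} of
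the plane graph $N$, each with its face on the left.

A {\bf token machine} has a finite control and two tokens, which lie on darts
of a common face walk. In one step it can read the label of one token and the
edges of $N$ at the two ends of its dart, move one token to the next or
previous dart, test whether the tokens coincide, or move two coinciding
tokens to the reverse dart. The next lemma is the algorithm of Blum and Kozen
\cite{BK78}, which we prove in the form that we need.

\begin{lemma}\label{tokens}
There is a token machine, independent of $N$, with the following property.
Started with both tokens on any dart, it brings both tokens together on a
dart at each vertex of $N$ within $O(n^2)$ steps, and does so infinitely
often.
\end{lemma}

\begin{proof}
Let $\gamma$ be the rectilinear curve that runs at distance $1/4$ to the left
of a face walk. It is simple and closed, and it is counterclockwise exactly
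when the face is bounded. Count a left turn as $1$, a right turn as $-1$, and
a U-turn as $-2$. A simple closed rectilinear curve has total turning $4$ if
it is counterclockwise and $-4$ otherwise.

Fix an eastbound dart $d$ in row $y$. A \emph{touch} is an eastbound dart of
its face walk in row $y$. A stretch of the walk \emph{dips} if the
corresponding part of $\gamma$ goes below height $y+1/4$. We claim:

\begin{quote}
$(*)$ A stretch from a touch $d'$ to a touch $d''$ that is shorter than a lap
and does not dip has turning $0$ if $d''$ is east of $d'$, and $4$ if $d''$
is west of $d'$.
\end{quote}

\noindent
Indeed, close this part of $\gamma$ by going down from $d''$, across, and up
to $d'$. In the first case this adds four right turns and gives a clockwise
curve. In the second it adds two turns of each kind and gives a
counterclockwise curve.

An \emph{arch} is a stretch between consecutive touches that does not dip.
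Its turning is $0$ or $4$. This follows from $(*)$ unless the arch is a whole
lap, in which case $\gamma$ runs east at its lowest height and so is
counterclockwise. Call an arch \emph{closing} if its turning is $4$.

Call $d$ a \emph{gate} if its walk never dips and $d$ is the westmost touch.
Each bounded face has exactly one gate, and the outer face has none. The
reverse of a gate lies on the outer face or on a face with a lower gate.
Hence the edges carrying gates form a spanning tree of the dual graph, and
the other edges form a spanning tree $T$ of $N$.

We claim that $d$ is a gate if and only if
\begin{enumerate}
\item[(a)] a closing arch ends at $d$, and
\item[(b)] the walk forward from $d$ completes a closing arch before it dips.
\end{enumerate}
A gate satisfies both conditions by $(*)$. Conversely, the stretch from the
start of the arch in (a) to the end of the first closing arch in (b) has
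turning $8$ and does not dip. By $(*)$ it covers a whole lap, so the walk
never dips and has total turning $4$. Thus only one arch is closing, namely
the one ending at $d$. All other arches lead east, so $d$ is the westmost
touch.

The machine tests (a) and (b) by walking with its first token. It keeps the
turning modulo $8$ in its control. It keeps the height above row $y$ as the
number of darts by which the second token is ahead of the first. It stops
before any dip, so this number is nonnegative and less than the length of a
lap, and it is zero exactly when the tokens coincide. Touches and dips can
therefore be recognized.

After testing (a), the machine walks forward to the first touch, which is
$d$. It tests (b) only if (a) holds. It then returns to the start of the last
arch that it began, walks backward until it has crossed a closing arch, and
crosses that arch forward again. This too ends at $d$. The whole test takes
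$O(n)$ steps.

The machine can thus decide whether an edge belongs to $T$, and so it can
walk around $T$ forever. If the edge of a candidate dart is in $T$, the next
candidate is the successor of that dart. If not, the next candidate is the
successor of its reverse. One tour of $T$ needs $O(n)$ tests.
\end{proof}

\subsection{Telling the tokens apart}

Suppose that the tokens have distinct vertices $u$ and $v$. Call the darts at
$u$ and $v$ {\bf flagged}; there are at most eight. A {\bf scout} is a finite
automaton that stands at $u$ or $v$ but is not told which. It sees $N$ within
distance two. It can {\bf hop} along any dart at its vertex, which means
following that dart's face walk to the next flagged dart and learning its
label. When it moves a token, it moves with the token, and the flags are
updated accordingly.

Let $f$ be the face walk of the tokens. The darts of $f$ at $u$ and those at
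$v$ do not interleave. Otherwise, since a face is an open disc on the sphere,
we could draw in it a loop at $u$ and a loop at $v$ that cross exactly once,
which is impossible. So the labels of the flagged darts of $f$ form a cyclic
word $UV$, where $U$ lists the darts at $u$ and $V$ those at $v$. We call $U$
and $V$ the {\bf blocks}. Neither block repeats a letter.

\begin{lemma}\label{scout}
There is a scout which, given the initial blocks, the labels of the tokens,
and the token at which it stands, simulates the token machine with $O(1)$
hops per step for as long as the tokens have distinct vertices.
\end{lemma}

\begin{proof}
The scout stores the machine's control state, the labels, and the blocks. It
can then go from one token to the other by counting hops. We must show how to
update the blocks after it moves a token, say to a dart with label $e$ at the
new vertex $u$.

The block $V$ is unchanged, because the moved token has not passed a dart at
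$v$. Write the new block of $u$ as $YeX$. Hopping along $f$ from the token,
the scout reads $XVYe$ repeatedly. It can undo any hop, since $840$ hops
along a face walk always return to the starting dart.

If $e$ occurs in $V$, then the first $e$ read is the one in $V$, and the
second completes the lap. This determines $X$ and $Y$.

Otherwise the first $e$ completes the lap, and the scout knows the word
$XVY$. Let $c$ be the first letter of $V$. If $c$ occurs once in this word,
we are done. If it occurs twice, then both flagged darts with label $c$ lie
on $f$. The scout goes to the first of them, at a vertex $z$. If $z=u$, then
the dart labelled $e$ at $z$ lies on $f$, so eight hops starting from it meet
the label $c$. If $z=v$, then that dart is absent or lies on another face
walk, where no flagged dart has label $c$. This experiment identifies the
occurrence of $c$ that begins $V$, and hence $X$ and $Y$.
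\end{proof}

\subsection{Two robots carry a message}

Let $D\ge4$ be even, with $D+2\le K$. Let $(x_t)$ be the vertex sequence of a
face walk. Cut the walk at its U-turns, which are at leaves of $N$, and
prolong each piece at both ends by the outer halves of the tails. Write
$[t,b]$ for the two vertices at distance $b/2$ before and after the point $t$
on the prolonged piece containing $t$. Here $t$ is an integer or
half-integer, and $t\pm b/2$ are integers. We call $b$ the {\bf gap}. At a
U-turn the two pieces give the same pair, by Lemma \ref{skeleton}(iv).

Assign the value $D$ to northbound and eastbound darts, and $D+2$ to the
others. For each successive passage $x_{t-1}x_tx_{t+1}$, write down two
{\bf entries}:
\begin{itemize}
\item if one of its darts is northbound and the other westbound, the entries
$[t-\frac12,D+1]$ and $[t+\frac12,D+1]$;
\item otherwise, $[t,b]$ and $[t,b']$, where $b$ and $b'$ are the values of
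the incoming and outgoing darts.
\end{itemize}
Delete immediate repetitions. A {\bf messenger} is a pair of robots that runs
through this list.

\begin{lemma}\label{messenger}
Each entry is reached from the previous one by moving each robot along at
most one edge. Given $D$, the two occupied vertices locally determine the
face walk, the place in its list, and hence the next entry.

Define the distance of an entry from a vertex $z$ as the distance from $z$ to
the path between the two robots. If two consecutive entries have distances
$\rho-1$ and $\rho$ from $z$, in either order, where $1\le\rho\le K$, then
$z$ and the two robots of the entry at distance $\rho$ lie on a path, with
$z$ at one end and the nearer robot at distance $\rho$ from $z$.
\end{lemma}

\begin{proof}
Between consecutive entries, either $t$ grows by $1$ and $b$ is fixed, or $t$
is fixed and $b$ changes by $2$, or $t$ grows by $\frac12$ and $b$ changes by
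$1$. This proves the first claim.

The robots determine the path between them and its midpoint. If the gap is
$D+1$, the midpoint is inside an edge, and this edge is being traversed
northward or westward. That determines the dart.

If the gap is even, the midpoint is a vertex. At a leaf of $N$ there is only
one passage. Elsewhere the two edges of the path at the midpoint allow two
passages, which are reverses of each other. If one has both labels in
\{north, east\}, then the other has both in \{south, west\}, and the gap
decides between them. In the remaining case, one of them has a northbound and
a westbound dart and so has no entry of even gap. Thus the passage is
determined. If it has two entries, they have different gaps.

For the last claim, the paths of consecutive entries are intervals of one
path, and their corresponding ends differ by at most one edge. The vertex at
distance $\rho-1$ from $z$ lies in only one of the intervals. It is therefore
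adjacent to an end of the other, and this end is the point of that interval
nearest to $z$.
\end{proof}

\subsection{Three or four robots compute}

Fix $\ell\ge4$ and put $\rho=20\ell$. A {\bf walker} with parameter $\ell$
has states $1,2,\ldots$, at least $2\ell$ in number. The states $q\le\ell$
are {\bf ports}, and those with $\ell<q\le2\ell$ are {\bf docks}. The walker
has an {\bf anchor} $z\in N$ and a {\bf stem}, which is a path of length
$21\ell$ in $W$ starting at $z$. From its state, its stem, and the local
surroundings of $z$, including stationary robots that do not belong to it, it
chooses one of these instructions:

\begin{itemize}
\item Move$(z',q')$: enter state $q'$ with anchor $z'$, which is $z$ or a
neighbour of $z$ in $N$. If $z'=z$, the stem is kept. Otherwise nothing is
promised about the new stem.
\item Aim$(\pi,q')$: enter state $q'$ with the same anchor and the stem
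$\pi$.
\item Leave: this is allowed only in ports and docks, and is described below.
\end{itemize}

\noindent
The choice made in port $q$ may depend on the stem only through its first
$\rho+q$ edges.

A {\bf narrow train} consists of three robots on a path of $H$, called the
head, middle, and rear. Its {\bf shape} is $(a,b)$, where $a$ is the gap from
head to middle and $b$ is the gap from middle to rear. We always have $a>b$,
so the robots can tell which end is the head. In a {\bf wide train}, the
middle is replaced by two robots at distance $2$ that move in unison, and $a$
and $b$ are the two outer gaps. A train {\bf slides} when its middle and rear
move together along the path, changing $a$ by one.

\begin{lemma}\label{train}
For every walker there are an integer $m\ge30\ell$, numbers $\beta_q$, and a
set $\Sigma$ of shapes, depending only on $\ell$ and the number of states,
such that the following holds whenever $K\ge13m$. Under a local rule, a train
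of either kind simulates the walker with $O(m)$ timesteps per instruction,
using shapes in $\Sigma$ and keeping the anchor on its path. Moreover:
\begin{enumerate}
\item[(i)] Every $(a,b)\in\Sigma$ has $a>b$, $a>16\ell$, and $a+b\le12m$. If
the only ports used are $q\ge4$, then $b\ge4$ throughout the run.
\item[(ii)] State $q$ is represented by the shapes $(a,\beta_q)$ with
$2m\le a\le4m$, the head being on the anchor.
\item[(iii)] Port $q$ is also represented by its {\bf terminal shape}
$(\rho,q)$, the head being on the anchor. On Leave, the train goes to this
shape, keeping the first $\rho+q$ edges of its path, and the rule then
prescribes no move. Every other $(a,b)\in\Sigma$ with $b\le\ell$ has
$a<\rho$.
\item[(iv)] For a dock $q$ we have $4\ell<\beta_q\le6\ell$, and for $t<2m$
neither $(t,\beta_q)$ nor $(\beta_q,t)$ is in $\Sigma$. On Leave, the train
slides inward, and so eventually passes out of $\Sigma$.
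\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{flip} replaces the stem by a prescribed one with a different first
edge. As $z$ has degree at least two in $W$, every Aim can be done by one or
two flips. We give each flip two new consecutive states $q-1,q>2\ell$. These
record the direction word $\omega$ of the new stem and the state $q'$ that is
to follow. State $q$ performs the flip and enters $q-1$, and state $q-1$
executes Move$(z,q')$. This adds finitely many states. Let $k$ be the
resulting number of states, and put
\[
m=30\ell+2k,\qquad L_q=12m-q,\qquad
\beta_q=\begin{cases}4\ell+2-2q&(q\le\ell),\\ 2\ell+2q&(q>\ell).\end{cases}
\]
The $\beta_q$ are distinct even numbers in $[2\ell+2,\,m-28\ell]$. Let
$\Sigma$ be the union of the following sets of shapes $(a,b)$.

\begin{itemize}
\item \emph{Lane} $q$: $b=\beta_q$ and $2m\le a\le4m$.
\item \emph{Column} $q$: $2a+b=6m+2q+1$ and $2\ell<b<m$.
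\item \emph{Ramp} $q$, for $q\le\ell$: the diagonal part $a+b=\rho+q$,
$q\le b\le\beta_q$, and the level part $b=\beta_q$,
$\rho+q-\beta_q\le a<2m$.
\item \emph{Hook} $q$, for $q>2\ell$: the level part $b=\beta_q$,
$4m<a\le L_q-\beta_q$, and the diagonal part $a+b=L_q$, $\beta_q\le b<a$.
\end{itemize}

These sets are pairwise disjoint. Lanes and columns have $2m\le a\le4m$, with
$b$ even in lanes and odd in columns. Ramps have $a<2m$, and hooks have
$a>4m$. If the level part of ramp $q$ meets the diagonal part of ramp $q'$,
then $\rho+q'\ge\rho+q$ and $\beta_q\le\beta_{q'}$, so $q=q'$. If the level
part of hook $q$ meets the diagonal part of hook $q'$, then $L_{q'}\le L_q$
and $\beta_{q'}\le\beta_q$, so again $q=q'$.

The numerical claims in (i) and (iii) can be read off from the definitions.
For (iv), shapes with $a<2m$ lie on ramps and so have $b\le4\ell$, and no
shape has $a\le6\ell$.

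We now give the moves. Whenever an end robot steps outward, Lemma
\ref{skeleton}(iii) provides an edge for it.

\emph{Move.} In lane $q$, the stem is the initial part of the train's path.
Sliding does not change it, so the robots compute the same instruction at
every timestep. Suppose this is Move$(z',q')$, and let $\delta\in\{-1,0,1\}$
be the change in $a$ that results when the head goes to $z'$. The train
slides until
\[
a=3m+q'-\beta_q/2-\delta,
\]
a value within the lane. Then the head goes to $z'$ while the rear steps
outward. The shape is now in column $q'$. In this column, the middle and rear
step towards or away from each other, changing $b$ by $2$ and preserving
$2a+b$, until $b=\beta_{q'}+1$. The rear then steps inward, which puts the
train in lane $q'$.

\emph{Ramps.} Consecutive shapes on ramp $q$ differ by a step of the middle
or by a slide. These moves keep the head fixed and preserve the first
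$\rho+q$ edges of the path. So the robots can compute the instruction of port
$q$ anywhere on the ramp or the lane. If it is Leave, they move towards
$(\rho,q)$. Otherwise they move along the ramp into the lane and execute it
there.

\emph{Flip.} In a flip state $q$, the train first slides to $a=4m$. Give the
anchor coordinate $0$, the old path positive coordinates, and the new path
negative coordinates. The train then does the following.

\begin{enumerate}
\item The head walks out along the new path until $a+b=L_q$. It follows
$\omega$ for the first $21\ell$ steps; the number of steps taken so far is
$a-4m$.
\item The middle walks towards the head until $a-b\in\{1,2\}$.
\item The middle takes one more step while the rear steps outward. The outer
gaps become $a-1$ and $b+2$, so the head and rear exchange names. As
$L_q+1=L_{q-1}$, the shape is now on hook $q-1$.
\item The middle continues in the same direction until $b=\beta_{q-1}$.
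\item The new head has coordinate $4m+\beta_q+1$, or two more for a wide
train. This is at most $5m$, while $a>10m$. The head walks inward to $0$.
\item The train slides inward into lane $q-1$. Its stem is now $\omega$.
\end{enumerate}

\noindent
These steps run once along hook $q$ and once, in the opposite sense, along
hook $q-1$, without repeating a shape. So the shape tells the robots which
move is due.
\end{proof}

\subsection{The four-robot controller}

\result{A}{There is a simple robot such that a team of four copies of it
searches every maze. The team reaches the goal within $O(n^3)$ timesteps.}

\begin{proof}
We first suppose that $n>n_0$ and ignore the goal. The team simulates the
machine of Lemma \ref{tokens}. Write $u,v$ for the vertices of its tokens.

\medskip\noindent
\emph{Constants.} Extend the scout of Lemma \ref{scout} with the finitely
many states needed to enter and leave the far mode described below. Number
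its states $1,\ldots,S$. A messenger with $D=4s$ carries state $s$, so its
gap determines $s$. Choose $\ell\ge4S+2$ large enough that there are two
docks, a \emph{merge dock} and a \emph{split dock}, for each combination of a
control state of the machine, labels of the two tokens, and a choice of one
token.

We use a walker with parameter $\ell$, run by a narrow train. Let
$\rho=20\ell$, and let $m$ and $\beta_q$ be its constants from Lemma
\ref{train}. Put
\[
\ell'=12m,\qquad R=20\ell'.
\]
We use a second walker with parameter $\ell'$, run by a wide train. Let $m'$
be its constant, and put $K=13m'$. The number of states of the first walker
will not depend on $R$ or $K$, and that of the second will not depend on $K$.
So these choices are not circular.

\medskip\noindent
\emph{Near mode.} Here $u$ and $v$ are at distance at most $R$. The wide
train is anchored at one of them. Its walker stores the control state, the
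two labels, which token is at the anchor, and the direction word of the path
to the other token. It simulates the machine directly from its local view.

\medskip\noindent
\emph{Far mode.} Here $u$ and $v$ are at distance at least $R$, and the team
simulates the scout. While the scout is at a token, the narrow train is
anchored there, and the fourth robot stands at the other token. Token moves
are Move instructions.

To start a hop, the walker computes the successive entries of the
corresponding messenger, beginning at the passage through its anchor $z$. It
does so until the hop ends at $z$ or an entry is at distance $\rho$ from $z$.
This computation is local. In the first case the walker enters the scout's
next state. In the second case, Lemma \ref{messenger} shows that the entry is
in line with $z$. The walker aims its stem through the entry and enters port
$q$, where $q$ is the gap of the entry.

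In port $q$, the walker reads the entry at distances $\rho$ and $\rho+q$
along its stem. If the next entry is at distance less than $\rho$ from $z$,
it resumes the computation just described. Otherwise it executes Leave. Once
in the terminal shape, the middle and rear then take the messenger's next
step, and the head stays at $z$.

The messenger now travels on its own, with stationary robots at $u$ and $v$.
By Lemma \ref{messenger}, it cannot come closer than $\rho$ to either of them
without first forming a terminal shape with that robot. At that moment the
three robots are a narrow train in a port, and the rule of the previous
paragraph applies. Thus each hop is simulated correctly in $O(n)$ timesteps.

\medskip\noindent
\emph{Changing modes.} Suppose that in far mode the next step of the machine
would reduce the distance from $R$ to $R-1$. The narrow walker aims its stem
away from the fourth robot and enters the appropriate merge dock $q$, whose
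instruction is Leave. The four robots lie on a path with successive gaps
\[
(R,\ t,\ \beta_q).
\]
For $2\le t<2m$ and $q$ a merge or split dock, call this a \emph{docking
configuration}. With a merge dock, the last two robots keep sliding inward
until $t=2$. The robots then form a wide train in the terminal shape of its
port $\beta_q$, and the first two stand on the two tokens. This port reads
the path between the tokens from its stem and resumes near mode.

Suppose that in near mode the next step would increase the distance to $R+1$.
The wide walker aims its stem through the other token and enters its port
$\beta_q$, where $q$ is the appropriate split dock of the narrow walker. This
port executes Leave, which produces the gaps $(R,2,\beta_q)$. The last two
robots slide outward until the last three form a narrow train in lane $q$.

The scout must now learn the blocks. The tokens are at distance exactly $R$,
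so from either one the walker sees both and can tell which vertex is
lexicographically first. One lap of hops therefore reveals the blocks. In
both directions, a change of mode is followed by a step of the machine, so
the simulation makes progress.

\medskip\noindent
\emph{Initialization.} Call a configuration a \emph{seed} if two robots are
adjacent in $H$. A start area $X$ contains a vertical edge, so it is a seed.
We show that a bounded sequence of seeds leads from $X$ to a wide train in
its initial state, with its head in $N$ and its path in $W$.

Let $Y\subseteq X$ be connected in $H$, with $2\le|Y|<4$, and let $w\notin Y$
be an $H$-neighbour of $Y$. If $w\in X$, add it to $Y$. Otherwise extend a
spanning tree of $Y\cup\{w\}$ to a spanning tree of $X\cup\{w\}$ in $G$. It
has a leaf outside $Y\cup\{w\}$. Shift the robots one step along the tree
path from this leaf to $w$, and add $w$ to $Y$. After at most two rounds, $X$
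is connected in $H$.

Shifts of the same kind within $H$ add any desired neighbour and drop a leaf.
By Lemma \ref{skeleton}(ii), $O(K)$ of them bring the robots to the first
four vertices of a path in $W$ that starts in $N$. Let $\beta$ be the lane
value of the wide walker's initial state. Keeping the middle two robots
adjacent, spread out to the gaps $(3m',1,\beta+1)$. One step of the third
robot gives $(3m',2,\beta)$. The initial state places both tokens on a dart
at the anchor.

Let $c_0$ be a constant bounding the length of this sequence. From a seed
that has such a collision-free sequence of length at most $c_0$, the robots
take the first step of a shortest one. This rule is local, and it reduces the
remaining length at each step.

\medskip\noindent
\emph{The rule of a single robot.} A robot uses the first of the following
descriptions that applies to a set of robots containing it, and makes its
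part of the prescribed move:

\begin{enumerate}
\item four robots forming a seed as just described;
\item four robots forming a wide train or a docking configuration;
\item three robots forming a narrow train;
\item two robots whose distance is the gap of a messenger.
\end{enumerate}

\noindent
Trains are required to have shapes in their respective sets $\Sigma$. If no
description applies, or no move is defined, the robot stays. We check that
every configuration of the simulation is read as intended.

After initialization, no two robots are at distance $1$, so (1) does not
apply. A wide train has middle gap $2$. It is a docking configuration only at
$(R,2,\beta_q)$, where the kind of the dock $q$ decides the move. In far mode
no two robots are at distance $2$, so they do not form a wide train.

Consider far mode with a narrow train. The train has length at most $\ell'$
and contains its anchor. The fourth robot is thus at distance at least
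$R-\ell'>\ell'$ from each of its robots. If this were a docking
configuration, the train would have to be its last three robots, which Lemma
\ref{train}(iv) excludes. So the train uses (3), and the fourth robot stays.

Consider far mode with a messenger. Its gap is at most $\ell$, and it is at
distance at least $\rho$ from both stationary robots. In a docking
configuration its gap could only be $t$. A third robot would then be at
distance $\beta_q\le6\ell<\rho$ from it, so (2) does not apply. A narrow
train cannot contain both stationary robots. If it contains the messenger and
one of them, then $b\le\ell$ and $a\ge\rho$, so its shape is terminal by
Lemma \ref{train}(iii), as intended. Otherwise the messenger, which is the
only pair within distance $\ell$, uses (4). The remaining robots stay.

The simulation is therefore correct and collision-free. By Lemma
\ref{tokens}, the head of the wide train visits every vertex of $N$ within
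$O(n^3)$ timesteps.

\medskip\noindent
\emph{Reaching the goal.} Now allow any $n$, and measure distances in $G$.
Divide the robots into groups by joining those at distance at most two.
Robots in different groups cannot collide in the next timestep. Add two
overriding local rules.

First, if some robot is within distance $n_0$ of the goal, then the nearest
such robot, with ties broken lexicographically, steps along a shortest path
to the goal. The rest of its group stays. The square it enters is empty,
because it is the nearest robot. Second, any other group stays if its
prescribed moves would make the run fail.

Neither rule has any effect until a robot is within distance $n_0$ of the
goal. If $n\le n_0$, this holds at the start. Otherwise it holds within
$O(n^3)$ timesteps, since the goal is within distance $2K<n_0$ of $N$. From
then on the least distance to the goal decreases at every timestep, and the
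run does not fail.
\end{proof}

Result B requires only that the wide train also enter the trees attached to
$N$.

\result{B}{The robot in Result A can be chosen so that, for some constant
$n_0$, in every maze with more than $n_0$ squares and no goal, and from every
start area, each square is occupied infinitely often.}

\begin{proof}
Whenever the tokens coincide at a vertex $z$, let the wide walker do the
following before the next step of the machine. For each edge $e$ of $H$ at
$z$ that is not in $N$, it aims its stem along an edge other than $e$. It
then moves its anchor through $e$ and around the attached tree by the
left-hand rule, stopping when the anchor is back in $N$. This needs a number
of additional states that does not depend on $K$.

Only Move instructions are used during this tour. The proof of Lemma
\ref{train} applies to them provided that the rear can always step outward.
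When the rear is outside $N$, let it take the edge towards $N$ unless that
edge is already on the train's path. In all other cases let it take an edge
of $W$, as before. The train's path is then always an initial part of the
path from the anchor to $z$, followed by a path in $W$ that does not begin
with $e$. By Lemma \ref{skeleton}(iii), it can always be extended. The head
thus visits all of $H$ on each tour of $N$.
\end{proof}

\subsection{The lower bound and the comparison of architectures}

For Result C we build corridors that no simple robot can cross alone, in the
spirit of the barriers used against teams of automata in general graphs
\cite{DHK18,Rol80}. In mazes made of such corridors, three simple robots are
no stronger than one automaton with one pebble.

\result{C}{For every team of at most three simple robots, with any
controllers and sensing radii, and every prescribed initial arrangement,
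there is a maze in which the team, started in that arrangement, never senses
the goal.}

\begin{proof}
Let $r\ge1$ bound the sensing radii. Call a robot \emph{alone} if no other
robot is within Manhattan distance $r$.

From a labyrinth $L$, build a maze $L^*$, for now without a goal, by
replacing each vertex with a square cell of large fixed size. The cell has a
central room that can hold the initial arrangement. For each edge at the
vertex, a corridor of width one leads from the room to the middle of the
corresponding side. The corridors are disjoint. Apart from their long
straight final sections, they stay more than $r$ away from the boundary of
the cell.

Each corridor winds so as to contain two squares from which only a straight
horizontal corridor is visible. On the way out of the room, one of these is
passed eastward and the other westward. A robot that is alone has the same
view on both squares and so makes the same move. It therefore cannot traverse
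the corridor in either direction while remaining alone.

Identify cells with vertices of $L$, and measure the distance between robots
by the distance in $L$ between their cells. We have:

\begin{enumerate}
\item[(i)] Robots that sense each other are at distance at most $1$. The
walls visible from a cell are determined by the edges of $L$ at its vertex.
\item[(ii)] While a robot remains alone, it stays within distance $1$ of the
cell in which it became alone.
\item[(iii)] If there are at least two robots, then at every time some two
are at distance at most $5$.
\end{enumerate}

\noindent
For (iii), take the last time at which two robots were at distance at most
$1$; the initial time qualifies. One step later those two were at distance at
most $3$. Since then all robots have been alone, so (ii) applies.

Call a configuration \emph{split} if two robots are at distance greater than
$20$. By (iii), it then has a pair at distance at most $5$ and an
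\emph{outlier} at distance greater than $15$ from both. Distances change by
at most $2$ per timestep. So throughout an interval of split configurations,
the outlier is the same robot and is alone.

We simulate the team by a one-pebble automaton on $L$. Such an automaton can
inspect a ball of any fixed radius and return to its centre. It stores the
position of each robot within its cell. While the configuration is not split,
it carries the pebble, accompanies one robot, and stores the relative
positions of all the occupied cells.

When the configuration becomes split, the automaton drops the pebble on the
outlier's cell and memorizes the ball of radius $2$ around it. It then
accompanies a robot of the pair. By (i) and (ii), it can update the outlier's
position relative to the pebble from memory. After each timestep it inspects
the ball of radius $60$ around itself. If the pebble is not there, the
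configuration is still split. If it is there, the automaton can decide
whether the configuration is split, and it retrieves the pebble if not. If
the team's run fails, the automaton halts.

This uses finitely many states. We also let the automaton inspect the ball of
radius $2$ around each occupied cell that it keeps track of directly. It then
visits every vertex whose cell is ever sensed by a robot. Hoffmann's theorem
gives a labyrinth $L$, a start vertex, and a vertex that is never visited.
Start the team in the room of the former, and put the goal in the room of the
latter.
\end{proof}

\result{D}{The least size of a team that searches every maze is $1$ for
marking robots, even with $|Q|=1$; $2$ for non-marking robots with finite
memory; and $4$ for simple robots. These values are the same whether or not
the team must be homogeneous.}

\begin{proof}
The value $4$ follows from Results A and C.

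For marking robots, use the rotor walk (see \cite{YWB03}). The type of a
square records a compass direction, an unmarked square counting as north. The
robot advances the direction of its square cyclically to the next one that
does not point at a wall, and moves that way. Some square is visited
infinitely often, and then so is each of its neighbours. Hence every square
is visited. This robot has one state.

A single non-marking robot with finite memory in $L^*$ is simulated by a
finite automaton in $L$. So it fails in some maze, by Hoffmann's theorem or
already by \cite{Bud78}.

It remains to run the two automata of Blum and Kozen's theorem on two
identical robots that cannot share a square or read each other's states.
While their distance in $G$ exceeds $4$, each robot runs one automaton. When
it drops to $3$ or $4$, both robots notice and suspend the simulation. In
lexicographic order of position, each transmits its automaton's identity and
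state as a binary word of fixed length. It steps towards the other and back
for a one, and waits two timesteps for a zero.

Both robots now know the joint configuration, and they continue the
simulation jointly. After each simulated step, they move by an agreed
sequence of steps to the squares of the two automata, or, if these coincide,
to that square and a neighbour. It does not matter which robot takes which
square, so this can be done without collisions inside a bounded connected
region. When the automata are again more than $4$ apart, each robot takes
over the automaton on its square.

The robots begin in the joint phase, with both automata on the
lexicographically first square of the start area. Every square visited by an
automaton is occupied by a robot, so the goal is reached.

All three upper bounds use homogeneous teams, and the lower bounds allow
heterogeneous ones.
\end{proof}

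\end{document}
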